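\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinks}{sinks}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\LP}{LP}
\newcommand{\pname}[1]{\texorpdfstring{\textsc{#1}}{#1}\xspace}
\newcommand{\VC}{\pname{vertex cover}}
\newcommand{\IS}{\pname{independent set}}
\newcommand{\UG}{\pname{unique games}}

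\title{\bfseries An Elementary Proof that Small Linear Programs\\ Cannot Beat Factor 2 for Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bazzi, Fiorini, Pokutta and Svensson showed that, on suitable $n$-vertex graphs, all linear programming (LP) relaxations of size $n^{o(\log n/\log\log n)}$ have integrality gap $2-o(1)$ for vertex cover and $\omega(1)$ for independent set. Their proof passes through unique games, a long code test whose analysis rests on the invariance principle, and a general theorem comparing LPs with the Sherali-Adams hierarchy.

We give a short proof from first principles. It views an independent set as the set of sinks of an orientation, and its two estimates are a percolation argument in a graph of large girth and a moment bound obtained by counting pairings. For each fixed $\eps>0$ the proof rules out the factors $2-\eps$ and $1/\eps$ up to size $2^{n^{\Omega(1)}}$. It extends to the factor $q-\eps$ for vertex cover in $q$-uniform hypergraphs.
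\end{abstract}

{\small\noindent\textbf{Keywords:} Extended formulations, Girth, Independent set, Sherali-Adams hierarchy, Vertex cover.}

\section{Introduction}

This paper gives an elementary proof of the optimal LP-inapproximability of \VC. In this problem a graph $G$ comes with nonnegative costs on its vertices, and one looks for a cheapest set of vertices that meets all edges. The complements of such sets are the independent sets, and \IS asks for one of largest weight.

The textbook relaxation of \VC has a variable $\xi_v\in[0,1]$ for each vertex and an inequality $\xi_u+\xi_v\ge1$ for each edge. It is accurate within a factor $2$. Bazzi, Fiorini, Pokutta and Svensson~\cite{BFPS} proved that no LP of polynomial size achieves a smaller constant, even if its variables and inequalities are tailored to the graph.

Their argument rests on three substantial results. The first is the Sherali-Adams gap for \UG of Charikar, Makarychev and Makarychev~\cite{CMM}. The second is the one free bit test of Bansal and Khot~\cite{BK}, whose soundness comes from the ``It Ain't Over Till It's Over'' theorem of Mossel, O'Donnell and Oleszkiewicz~\cite{MOO}. The third is the theorem of Chan, Lee, Raghavendra and Steurer~\cite{CLRS} that transfers Sherali-Adams gaps for constraint satisfaction problems (CSPs) to arbitrary LPs. We show that \UG and the test can be dropped altogether, and that the remaining steps have short direct proofs.

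\subsection*{Contribution}

The model is that of~\cite{BFPS}. An \emph{LP relaxation} of \VC on $G$ consists of a polyhedron $Q\subseteq\R^d$, a point $\xi^U\in Q$ for each vertex cover $U$, and an affine function $f_c$ for each cost vector $c\in\R_+^{V(G)}$, such that
\[
f_c(\xi^U)=\sum_{v\in U}c_v\qquad\text{for all $U$ and $c$.}
\]
Its \emph{size} is the number of inequalities defining $Q$. Write $\OPT(c)$ for the minimum cost of a cover and $\LP(c)=\inf_Q f_c$. The \emph{integrality gap} is the least $\rho\ge1$ with $\OPT(c)\le\rho\LP(c)$ for all $c$, or $\infty$ if there is none. For \IS the points represent independent sets, $\LP(c)=\sup_Q f_c$, and the inequality reads $\LP(c)\le\rho\OPT(c)$.

\begin{theorem}[Bazzi, Fiorini, Pokutta and Svensson]\label{thm:bfps}
There are graphs $G_n$ on $n$ vertices, $n\to\infty$, on which all LP relaxations of size $n^{o(\log n/\log\log n)}$ have integrality gap at least (i) $2-o(1)$ for \VC, and (ii) $\omega(1)$ for \IS.
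\end{theorem}

We prove this without appeal to any result beyond textbook linear algebra and probability. Not even LP duality is needed, since we write down a feasible point that exhibits the gap. The simplification has three sources.

\begin{enumerate}
\item \emph{Variables on edges.} In any orientation of a graph the sinks are independent. If the degrees are bounded, being a sink is a conjunction of boundedly many bits. Counting sinks is therefore already a Boolean CSP with the gap that \VC requires. This observation replaces \UG and the long code test.
\item \emph{A Sherali-Adams gap from girth.} The local distributions come from Gaussians. Their covariance matrices are shown to be positive semidefinite by a short percolation argument that uses only the girth (Lemma~\ref{lem:kernel}).
\item \emph{A direct passage to all LPs.} We plant the Sherali-Adams solution at many positions in a larger graph. Its average over any well spread set of positions is almost a true probability distribution. So each inequality can cut off only very few positions by a noticeable margin (Lemma~\ref{lem:one}).
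\end{enumerate}

For fixed $\eps$ the proof gives gaps $2-\eps$ and $1/\eps$ up to size $2^{n^{\delta}}$, where $\delta=\delta(\eps)>0$. This stronger bound is itself not new. It follows from the reduction of~\cite{BFPS} when \cite{CLRS} is replaced by the harder theorem of Kothari, Meka and Raghavendra~\cite{KMR}. Here it comes at no extra cost.

\subsection*{Related work}

Lower bounds on the size of LP formulations go back to Yannakakis~\cite{Yan}. Before~\cite{BFPS}, Braun, Pokutta and Zink~\cite{BPZ} had reached the factor $3/2-\eps$ for \VC, using conflict graphs in the style of Feige et al.~\cite{FGLSS}. Our host graph is also of this kind. Braun, Pokutta and Roy~\cite{BPR} later streamlined the proof of Theorem~\ref{thm:bfps} by removing the reductions between Sherali-Adams solutions. Their proof still goes from \UG to a one free bit CSP, and we know of no earlier proof of part~(i) that avoids this route.

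Sparse random graphs with their short cycles removed are the standard hard instances for LP hierarchies; see Arora, Bollob\'as, Lov\'asz and Tourlakis~\cite{ABLT} and Fernandez de la Vega and Kenyon-Mathieu~\cite{FK}. Charikar et al.~\cite{CMM} used them to obtain the gap $2-\eps$ for \textsc{max cut} and \VC after $n^{\Omega(1)}$ rounds of Sherali-Adams. Section~\ref{sec:sa} is a version of their construction. The alternating, exponentially decaying correlations, their Gaussian rounding, and the use of random edge deletion all come from~\cite{CMM,CMM07}. Those papers decompose locally sparse subgraphs into long paths, a step that Lemma~\ref{lem:kernel} makes unnecessary.

Section~\ref{sec:lift} also builds on known ideas. Planting a Sherali-Adams solution at a random position is due to Chan et al.~\cite{CLRS}, and the language of pseudo-densities to Lee, Raghavendra and Steurer~\cite{LRS}. We plant with the index gadget of Raz and McKenzie~\cite{RM}. Fixing a few coordinates to make the others spread is the blockwise density argument of G\"o\"os, Lovett, Meka, Watson and Zuckerman~\cite{GLMWZ}. G\"o\"os, Pitassi and Watson~\cite{GPW} showed that parities read through spread pointers are nearly unbiased, and Lemma~\ref{lem:moment} is a moment form of this fact. Kothari et al.~\cite{KMR} recognized that errors with geometrically decaying Fourier coefficients are harmless. The core of their proof is a simultaneous decomposition of both sides of a rectangle. We need only one spread subset, on one side.

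Recently, Kothari and Lin~\cite{KL} proved nearly exponential lower bounds for semidefinite relaxations of CSPs. Pelleriti and Pokutta~\cite{PP} obtained the bound $2^{\Omega(n)}$, for linear and semidefinite programs, for \IS at every constant factor and for \VC at factors below $7/6$. This strengthens part~(ii) of Theorem~\ref{thm:bfps} but does not give part~(i). A preprint of OpenAI~\cite{OAI} proves NP-hardness of \VC at every factor below $2$. That result concerns running time, whereas the LPs considered here need not be efficiently constructible.

\subsection*{Outline}

Section~\ref{sec:prelim} introduces the base graph and pseudo-densities. In Section~\ref{sec:sa} we build local distributions on orientations of the base graph under which almost half of the vertices are sinks, although no true orientation has more than an $\eps$-fraction of sinks. Section~\ref{sec:lp} turns them into a feasible point of any small LP and proves Theorem~\ref{thm:bfps}. Hypergraphs are treated in Section~\ref{sec:hyper}.

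\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$. Expectations over a finite set are uniform unless stated otherwise, and $\|h\|_p=(\E|h|^p)^{1/p}$.

\subsection{Graphs of Large Girth}

We start from the classical construction of Erd\H{o}s~\cite{Erd}, extended to hypergraphs by Erd\H{o}s and Hajnal~\cite{EH}. Its short proof is recalled in Appendix~\ref{app:girth}. A cycle of length $\ell$ in a hypergraph means a cycle of length $2\ell$ in its incidence graph, and a vertex set is independent if it contains no hyperedge. Only the case $q=2$ is used before Section~\ref{sec:hyper}.

\begin{lemma}\label{lem:girth}
For all $q\ge2$ and $\eps\in(0,1)$ there are an integer $\Delta\ge1$ and $\theta\in(0,1)$ such that, for all large $m$, some $q$-uniform hypergraph on $m$ vertices has maximum degree at most $\Delta$, no cycle of length at most $\theta\ln m$, and no independent set of size at least $\eps m$.
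\end{lemma}

\subsection{Sherali-Adams Solutions}

Let $E$ be a finite set. The functions $\chi_S(z)=\prod_{e\in S}z_e$, for $S\subseteq E$, form an orthonormal basis of the real functions on $\{\pm1\}^E$. A \emph{$k$-round Sherali-Adams solution} is a family of distributions $\mu_F$ on $\{\pm1\}^F$, one for each $F\subseteq E$ with $|F|\le k$, such that $\mu_{F'}$ is the marginal of $\mu_F$ whenever $F'\subseteq F$. It is convenient to store such a family in one function.

\begin{definition}
A function $D:\{\pm1\}^E\to\R$ is a \emph{$k$-local pseudo-density} if
\begin{itemize}
\item[(a)] $\E[D]=1$, and $|\E[D\chi_S]|\le1$ for all $S\subseteq E$;
\item[(b)] $\E[Dh]\ge0$ for every $h\ge0$ that depends on at most $k$ coordinates.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:density}
For every $k$-round Sherali-Adams solution $(\mu_F)$ there is a $k$-local pseudo-density $D$ such that $\E[Dh]=\E_{\mu_F}[h]$ whenever $|F|\le k$ and $h$ depends only on the coordinates in $F$.
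\end{lemma}

\begin{proof}
Take $D=\sum_{|S|\le k}\E_{\mu_S}[\chi_S]\,\chi_S$. The identity holds for $h=\chi_S$ with $S\subseteq F$, by orthonormality and consistency of the marginals. It extends to all $h$ by linearity, and it implies (b). Property (a) is read off from the coefficients of $D$.
\end{proof}

\section{Sherali-Adams Integrality Gap for Counting Sinks}\label{sec:sa}

Let $B=(V,E)$ be a graph, and let $E(v)$ be the set of edges at $v$. Name the two directions of each edge $+1$ and $-1$, so that each $z\in\{\pm1\}^E$ is an orientation of $B$. A vertex $v$ is a \emph{sink} if all edges in $E(v)$ point to $v$. Let $\sinks(z)$ be the number of sinks.

\begin{theorem}\label{thm:sa}
For every $\eps\in(0,1/2)$ there are an integer $\Delta\ge1$ and $\kappa\in(0,1)$ such that the following holds for all large $m$, with $r=\lfloor m^\kappa\rfloor$. There is a graph $B=(V,E)$ with $m$ vertices and maximum degree at most $\Delta$ for which
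\begin{enumerate}
\item every independent set has fewer than $\eps m$ vertices;
\item some $2r$-local pseudo-density $D$ on $\{\pm1\}^E$ satisfies $\E[D\cdot\sinks]\ge(1/2-\eps)m$.
\end{enumerate}
\end{theorem}

We will place Gaussians on the vertices so that neighbors receive nearly opposite values, and direct each edge to its larger end. The next lemma shows that such Gaussians exist on every small set of vertices. For $\gamma\in(0,1)$ put
\[
K(u,v)=(-1)^{\dist(u,v)}(1-\gamma)^{\dist(u,v)},
\]
with $K(u,v)=0$ if $u$ and $v$ lie in different components. Let $K_T$ be the principal submatrix of $K$ indexed by $T\subseteq V$.

\begin{lemma}\label{lem:kernel}
Let $L>0$ and suppose that the graph has no cycle of length at most $4L$. If $|T|\le k$, then $K_T+k^3(1-\gamma)^L\,\Id$ is positive semidefinite.
\end{lemma}

\begin{proof}
Fix a shortest path $P_{uv}=P_{vu}$ between any two vertices in the same component. Declare each edge \emph{open} with probability $1-\gamma$, independently. For $u,v\in T$ write $u\sim v$ if $P_{uv}$ exists and all its edges are open. Set $M(u,v)=(-1)^{\dist(u,v)}$ if $u\sim v$, and $M(u,v)=0$ otherwise. Then $\E[M]=K_T$.

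Call the outcome \emph{bad} if $u\sim v$ for some $u,v\in T$ with $\dist(u,v)>L$. This has probability at most $k^2(1-\gamma)^L$. The entries of $M$ have modulus at most $1$, so its eigenvalues are always at least $-k$. It therefore suffices to show that $M$ is positive semidefinite when the outcome is not bad.

In that case, let $u\sim v$ and $v\sim w$. The union of $P_{uv}$, $P_{vw}$ and $P_{uw}$ is connected and has at most $L+L+2L$ edges, so it is a tree. Hence $P_{uw}$ is obtained by following $P_{uv}$ and then $P_{vw}$, and cancelling the edges traversed in both directions. This gives
\begin{equation}\label{eq:cocycle}
u\sim w\qquad\text{and}\qquad M(u,w)=M(u,v)M(v,w).
\end{equation}
So $\sim$ is an equivalence relation, and $M$ is block diagonal with one block per class. By~\eqref{eq:cocycle}, the block containing $v$ is the outer product of the vector $(M(u,v))_{u\sim v}$ with itself.
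\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Take $B$, $\Delta$ and $\theta$ from Lemma~\ref{lem:girth} with $q=2$. This gives the first property. Set
\[
\gamma=(\eps/\Delta)^2,\qquad L=(\theta\ln m)/4,\qquad\kappa=\theta\gamma/16.
\]
For large $m$ we have $\Delta\le2r$ and $(4r)^3(1-\gamma)^L\le64m^{3\kappa}m^{-4\kappa}\le\gamma$. By Lemma~\ref{lem:kernel}, every set $T$ of at most $4r$ vertices carries a centered Gaussian vector $(Z_v)_{v\in T}$ with covariance matrix $K_T+\gamma\Id$. These laws are consistent under restriction, because a centered Gaussian law is determined by its covariances.

For an edge $uv$, the pair $(Z_u,Z_v)$ has the law of $(g+\sqrt\gamma\,g',\,-g+\sqrt\gamma\,g')$, where $g$ and $g'$ are independent standard Gaussians. Thus $Z_u\ne Z_v$ almost surely, and
\[
\Prob[Z_uZ_v\ge0]=\Prob\bigl[\,|g|\le\sqrt\gamma\,|g'|\,\bigr]=\frac2\pi\arctan\sqrt\gamma\le\frac\eps\Delta .
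\]

Given $F\subseteq E$ with $|F|\le2r$, sample $Z$ on the endpoints of $F$ and direct each edge of $F$ to the endpoint with the larger value. The resulting laws $\mu_F$ form a $2r$-round Sherali-Adams solution. Under $\mu_{E(v)}$, the vertex $v$ is a sink whenever $Z_v$ is positive and all its neighbors have the opposite sign. By the union bound this has probability at least $1/2-\eps$. Now apply Lemma~\ref{lem:density} and sum over $v$.
\end{proof}

\section{LP-hardness of \VC and \IS}\label{sec:lp}

\subsection{From Pseudo-densities to Feasible Points}\label{sec:lift}

In this subsection $E$ is any nonempty finite set, $r\ge1$ is an integer, and $D$ is a $2r$-local pseudo-density on $\{\pm1\}^E$. We make $N$ copies of each variable. Let
\[
N=288\,r|E|^2,\qquad X=\{\pm1\}^{E\times[N]},\qquad Y=[N]^E .
\]
For $x\in X$, $F\subseteq E$ and $a\in[N]^F$, write $x_a=(x_{e,a_e})_{e\in F}\in\{\pm1\}^F$. Thus a \emph{position} $y\in Y$ points to one copy of each variable, and $x_y$ lists the values of these copies. For fixed $y$ and uniform $x$, the string $x_y$ is uniform.

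A random position $y$ is \emph{spread on} $S\subseteq E$ if
\[
\Prob[\,y|_{S'}=b\,]\le(2/N)^{|S'|}\qquad\text{for all $S'\subseteq S$ and $b\in[N]^{S'}$.}
\]
Averaging over such a position makes a parity very small.

\begin{lemma}\label{lem:moment}
If $y$ is spread on $S$, then $p_S(x)=\E_y[\chi_S(x_y)]$ satisfies $\|p_S\|_{2r}\le(12|E|)^{-|S|}$.
\end{lemma}

\begin{proof}
Let $y^1,\dots,y^{2r}$ be independent copies of $y$. Then
\[
\E_x\bigl[p_S(x)^{2r}\bigr]=\E_{y^1,\dots,y^{2r}}\,\E_x\prod_{e\in S}\prod_{t=1}^{2r}x_{e,y^t_e}.
\]
The inner expectation is $1$ if, for every $e\in S$, the values $y^1_e,\dots,y^{2r}_e$ can be split into $r$ pairs of equal values. Otherwise it is $0$.

Fix a pairing of $[2r]$ for each $e\in S$. There are $1\cdot3\cdots(2r-1)\le r^r$ choices for each $e$. Let $S_t$ be the set of $e\in S$ for which $t$ is the larger member of its pair, so that $\sum_t|S_t|=r|S|$. Reveal $y^1,\dots,y^{2r}$ in order. For all paired values to agree, each $y^t|_{S_t}$ must take one value determined by the earlier copies. Since $y$ is spread, this has probability at most $(2/N)^{r|S|}$ in total. A union bound over the pairings gives
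\[
\E_x\bigl[p_S(x)^{2r}\bigr]\le(2r/N)^{r|S|}=(12|E|)^{-2r|S|}.\qedhere
\]
\end{proof}

In the next lemma, $s$ should be thought of as the slack of one inequality.

\begin{lemma}\label{lem:one}
Let $s:X\to\R_+$. All but at most a $2^{-r}$ fraction of the positions $y\in Y$ satisfy
\begin{equation}\label{eq:good}
\E_x[D(x_y)s(x)]\ge-2^{1-r}\max s .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\max s=1$. Let $A$ be the set of positions violating~\eqref{eq:good}, and suppose that $|A|>2^{-r}|Y|$.

\emph{Step 1: a spread subset of $A$.} For $J\subseteq E$ and $a\in[N]^J$ let $A_a=\{y\in A:y|_J=a\}$. Choose $J$ and $a$ to maximize $(N/2)^{|J|}|A_a|$. Comparison with the empty set gives
\[
|A|\le(N/2)^{|J|}|A_a|\le(N/2)^{|J|}N^{|E|-|J|}=2^{-|J|}|Y|,
\]
so $|J|<r$. From now on let $y$ be uniform in $A_a$. Comparison with the extensions of $a$ shows that $y$ is spread on $E\setminus J$. By Lemma~\ref{lem:moment} and the triangle inequality,
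\begin{equation}\label{eq:W}
W=\sum_{\emptyset\ne S\subseteq E\setminus J}4^{|S|}\,|p_S|
\qquad\text{satisfies}\qquad
\|W\|_{2r}\le\sum_{j\ge1}|E|^j\Bigl(\frac4{12|E|}\Bigr)^j=\frac12 .
\end{equation}

\emph{Step 2: the coefficients of $D$.} Expand $D$ in the variables outside $J$:
\[
D(z)=\sum_{S\subseteq E\setminus J}D_S(z|_J)\,\chi_S(z).
\]
Each value of $D_S$ is a signed sum of $2^{|J|}$ Fourier coefficients of $D$, so $|D_S|\le2^r$ by (a). If $|S|\le r$ and $\alpha\in\{\pm1\}^J$, then (b) applies to $h(z)=\mathbf 1[z|_J=\alpha]\,(1\pm\chi_S(z))$ and gives $D_\emptyset(\alpha)\pm D_S(\alpha)\ge0$. Hence $D_\emptyset\ge0$, and $|D_S|\le D_\emptyset$ for $|S|\le r$. For $|S|>r$ we have $|D_S|\le2^r\le2^{-r}4^{|S|}$. In both cases,
\begin{equation}\label{eq:DS}
|D_S|\le4^{|S|}\,(D_\emptyset+2^{-r}).
\end{equation}

\emph{Step 3: averaging over $y$.} The restriction of $x_y$ to $J$ equals $x_a$ for every $y\in A_a$. So for each $x\in X$, inequality~\eqref{eq:DS} yields
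\begin{align*}
\E_y[D(x_y)]=\sum_{S\subseteq E\setminus J}D_S(x_a)\,p_S(x)
&\ge D_\emptyset(x_a)\bigl(1-W(x)\bigr)-2^{-r}W(x)\\
&\ge-2^rW(x)^{2r}-2^{-r}W(x).
\end{align*}
The last line uses $0\le D_\emptyset\le2^r$ and the inequality $1-w\ge-w^{2r}$ for $w\ge0$. Multiply by $s(x)\in[0,1]$, average over $x$, and apply~\eqref{eq:W}:
\[
\E_y\E_x[D(x_y)s(x)]\ge-2^r\cdot2^{-2r}-2^{-r}\cdot\tfrac12>-2^{1-r}.
\]
This is impossible, because every $y\in A_a$ violates~\eqref{eq:good}.
\end{proof}

\begin{theorem}\label{thm:lift}
Let $\eps\in(0,1)$, and let $f:\{\pm1\}^E\to\R_+$ satisfy $\E[Df]\ge0$. Let $Q$ be a polyhedron defined by $R\le\eps2^{r-1}$ inequalities. Suppose that points $\xi^x\in Q$ and affine functions $f_y$ satisfy
\[
f_y(\xi^x)=f(x_y)\qquad\text{for all $x\in X$ and $y\in Y$.}
\]
Then $f_y(\xi)\ge\E[Df]/(1+\eps)$ for some $y\in Y$ and $\xi\in Q$.
\end{theorem}

\begin{proof}
Write $Q=\{\xi:g_i(\xi)\ge0\text{ for }i\in[R]\}$ with each $g_i$ affine. Let $s_i(x)=g_i(\xi^x)\ge0$, and let $x^i$ maximize $s_i$. Since $R2^{-r}<1$, Lemma~\ref{lem:one} provides a position $y$ that satisfies~\eqref{eq:good} for all the $s_i$ at once. Put $\eta=2^{1-r}$ and
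\[
\xi=\frac1{1+R\eta}\Bigl(\E_x\bigl[D(x_y)\,\xi^x\bigr]+\eta\sum_{j=1}^R\xi^{x^j}\Bigr).
\]
As $\E[D]=1$, the coefficients of this combination sum to $1$, so affine functions can be evaluated on it term by term. For each $i$,
\[
(1+R\eta)\,g_i(\xi)\ge\E_x[D(x_y)s_i(x)]+\eta\,s_i(x^i)\ge0 .
\]
Thus $\xi\in Q$. In the same way $(1+R\eta)f_y(\xi)\ge\E_x[D(x_y)f(x_y)]=\E[Df]$. Finally, $R\eta\le\eps$.
\end{proof}

\subsection{The Host Graph and the Main Theorem}

It remains to describe a graph in which each $x\in X$ gives an independent set and each $y\in Y$ gives a copy of the base graph $B=(V,E)$.

\begin{definition}[Host graph]\label{def:host}
The vertices of $G^*$ are the pairs $(v,a)$ with $v\in V$ and $a\in[N]^{E(v)}$. Two vertices $(u,a)$ and $(v,b)$ are adjacent if $uv\in E$ and $a_{uv}=b_{uv}$. For $x\in X$ and $y\in Y$ let
\[
I_x=\{(v,a):x_a\text{ directs all edges of }E(v)\text{ to }v\},
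\qquad
H_y=\{(v,y|_{E(v)}):v\in V\}.
\]
\end{definition}

The set $I_x$ is independent: adjacent vertices $(u,a)$ and $(v,b)$ read the same bit of $x$ for the edge $uv$, and this bit cannot point to both ends. The set $H_y$ induces a copy of $B$, and by definition
\begin{equation}\label{eq:count}
|I_x\cap H_y|=\sinks(x_y).
\end{equation}

\begin{maintheorem}\label{thm:main}
For every $\eps_0\in(0,1)$ there is $\delta>0$ such that, for all large $n$, some $n$-vertex graph $G$ has the following property. Every LP relaxation on $G$ of size at most $2^{n^\delta}$ has integrality gap at least $2-\eps_0$ in the case of \VC, and at least $1/\eps_0$ in the case of \IS. Both gaps are witnessed by $0/1$ costs.
\end{maintheorem}

\begin{proof}
Apply Theorem~\ref{thm:sa} with $\eps=\eps_0/10$ and $m=\lfloor n^{1/(5\Delta)}\rfloor$. Since $r\le m$ and $|E|\le\Delta m$, we have $N\le m^4$ for large $n$. Hence $G^*$ has at most $mN^\Delta\le m^{5\Delta}\le n$ vertices. Add isolated vertices to obtain a graph $G$ with exactly $n$. With $\delta=\kappa/(6\Delta)$ we have $2^{n^\delta}\le\eps2^{r-1}$ for large $n$, as Theorem~\ref{thm:lift} requires. Let $c(y)$ be the indicator vector of $H_y$.

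Consider first a relaxation of \IS. Let $\xi^x$ be the point representing $I_x$, and let $f_y=f_{c(y)}$. By~\eqref{eq:count}, Theorem~\ref{thm:lift} applies with $f=\sinks$. It yields a position $y$ and a feasible point $\xi$ with
\begin{equation}\label{eq:value}
f_y(\xi)\ge\frac{(1/2-\eps)m}{1+\eps}\ge(1/2-2\eps)m .
\end{equation}
On the other hand $\OPT(c(y))\le\eps m$, because $H_y$ induces a copy of $B$. The gap is at least $1/(2\eps)-2\ge1/\eps_0$.

For a relaxation of \VC, let $\xi^x$ represent the cover $V(G)\setminus I_x$, and let $f_y=m-f_{c(y)}$. Again $f_y(\xi^x)=\sinks(x_y)$, so~\eqref{eq:value} holds for some $y$ and some feasible $\xi$. Therefore $\LP(c(y))\le(1/2+2\eps)m$, while every vertex cover contains at least $(1-\eps)m$ vertices of $H_y$. The gap is at least
\[
\frac{1-\eps}{1/2+2\eps}\ge2-10\eps=2-\eps_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bfps}]
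Choose $n_2<n_3<\cdots$ so that, for all $n\ge n_j$, Main Theorem~\ref{thm:main} applies with $\eps_0=1/j$ and its size bound exceeds $n^{\log n}$. For $n_j\le n<n_{j+1}$ let $G_n$ be the graph it provides. Relaxations on $G_n$ of size at most $n^{\log n}$ then have gaps at least $2-1/j$ and $j$, respectively, and $j\to\infty$ as $n\to\infty$.
\end{proof}

\section{LP-hardness of \VC in Uniform Hypergraphs}\label{sec:hyper}

Bazzi et al.~\cite{BFPS} also obtain the factor $q-\eps$ for $q$-uniform hypergraphs, by a second reduction from \UG. In our proof it is enough to replace signs by $q$th roots of unity. LP relaxations are defined as for graphs.

\begin{theorem}
For all $q\ge2$ and $\eps_0>0$ there is $\delta>0$ such that, for all large $n$, there is a $q$-uniform hypergraph on $n$ vertices on which every LP relaxation of \VC of size at most $2^{n^\delta}$ has integrality gap at least $q-\eps_0$.
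\end{theorem}

\begin{proof}
Choose $\eps\in(0,1/2)$ with $(1-\eps)/(1/q+2\eps)\ge q-\eps_0$, and take $B=(V,\mathcal E)$, $\Delta$ and $\theta$ from Lemma~\ref{lem:girth}. Name the vertices of each hyperedge $e$ as $e_j$, $j\in\Z_q$. Give each hyperedge $q$ bits, which \emph{select} one of its vertices through a fixed surjection $\{\pm1\}^q\to\Z_q$. Let $E$ be the set of all these bits, so $|E|\le\Delta m$, and let $E(v)$ consist of the bits of the hyperedges containing $v$. For $z\in\{\pm1\}^E$ let $f(z)$ count the vertices that no hyperedge selects.

\emph{The Gaussians.} We work in the incidence graph of $B$, which has no cycle of length at most $4L=\theta\ln m$. Let $\omega=\exp(2\pi\mathrm i/q)$. Give the step from $e_j$ to $e$ the phase $\omega^j$, and the reverse step the phase $\omega^{-j}$. Fix the shortest paths $P_{uv}$ once and for all. In the definitions of $K$ and $M$, replace $(-1)^{\dist(u,v)}$ by the product of the phases along $P_{uv}$ from $u$ to $v$. Both matrices are now Hermitian. Identity~\eqref{eq:cocycle} still holds, because opposite steps have inverse phases. So the proof of Lemma~\ref{lem:kernel} goes through unchanged.

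Let $\gamma\in(0,1)$ be a constant to be chosen, and put $\kappa=\theta\gamma/16$ and $r=\lfloor m^\kappa\rfloor$ as before. For large $m$, every set $T\subseteq V\cup\mathcal E$ of size at most $4r$ carries a circularly symmetric complex Gaussian vector $Z$ with covariance matrix $(\E[Z_u\overline{Z_v}])_{u,v\in T}=K_T+\gamma\Id$. These laws are consistent. Define the \emph{sector} of $\zeta\ne0$ as $\lfloor q\arg(\zeta)/(2\pi)\rfloor\in\Z_q$. The sector $\sigma(u)$ of $Z_u$ is uniform in $\Z_q$.

The pair $(\omega^{-j}Z_{e_j},Z_e)$ has the law of $(g+\sqrt\gamma\,g',\,g-\sqrt\gamma\,g')$ for independent standard complex Gaussians $g$ and $g'$. Almost surely $g$ lies in the interior of a sector. Hence the probability that these two points have different sectors tends to $0$ with $\gamma$. Choose $\gamma=\gamma(q,\eps)$ so that
\[
\Prob[\sigma(e_j)\ne\sigma(e)+j]\le\eps/\Delta .
\]

\emph{The pseudo-density.} Let each hyperedge $e$ select $e_{-\sigma(e)}$, by setting its bits to a fixed preimage of $-\sigma(e)$. This defines a $2r$-round Sherali-Adams solution on $E$. If a vertex $v$ is selected, then either $\sigma(v)=0$ or the displayed event occurs for one of the at most $\Delta$ pairs $(e,j)$ with $e_j=v$. So $v$ is selected with probability at most $1/q+\eps$. For large $m$ we have $|E(v)|\le q\Delta\le2r$, and Lemma~\ref{lem:density} gives a $2r$-local pseudo-density $D$ with $\E[Df]\ge(1-1/q-\eps)m$.

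\emph{The host hypergraph.} Define the vertices $(v,a)$ and the sets $H_y$ as in Definition~\ref{def:host}. For $e\in\mathcal E$, make $\{(v,a^v):v\in e\}$ a hyperedge whenever all the $a^v$ agree on the bits of $e$. Let $I_x$ be the set of pairs $(v,a)$ such that $x_a$ leaves $v$ unselected. The members of a hyperedge read the same bits for $e$, and these select one of them. So $I_x$ is independent. Moreover $H_y$ induces a copy of $B$, and $|I_x\cap H_y|=f(x_y)$.

Now choose $m$ and $\delta$, add isolated vertices, and apply Theorem~\ref{thm:lift}, exactly as for \VC in Main Theorem~\ref{thm:main}. We obtain a position $y$ with $\LP(c(y))\le(1/q+2\eps)m$ and $\OPT(c(y))\ge(1-\eps)m$.
\end{proof}

\section{Discussion of related problems}

Theorem~\ref{thm:lift} does not mention graphs, and it can be applied to Sherali-Adams gaps for other Boolean CSPs. It turns $2r$ rounds into a size bound of order $2^r$. The theorem of~\cite{KMR} gives $n^{\Omega(r)}$, but the difference is immaterial for bounds of the form $2^{n^{\Omega(1)}}$.

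The argument is specific to linear programs, since $K+\gamma\Id$ is shown to be positive semidefinite only on small sets. In particular it does not reprove the additional result of~\cite{BFPS} on semidefinite relaxations of \IS, for which \cite{PP} now gives an exponential bound. Finally, the host graph has up to $mN^\Delta$ vertices, and $\Delta$ grows polynomially in $1/\eps$. It would be interesting to find a more economical host graph, which would improve the dependence of $\delta$ on $\eps$.

\begin{thebibliography}{99}

\bibitem{ABLT}
S.~Arora, B.~Bollob\'as, L.~Lov\'asz, and I.~Tourlakis.
Proving integrality gaps without knowing the linear program.
\emph{Theory Comput.}, 2:19--51, 2006.

\bibitem{BK}
N.~Bansal and S.~Khot.
Optimal long code test with one free bit.
In \emph{Proc.\ FOCS 2009}, pages 453--462.

\bibitem{BFPS}
A.~Bazzi, S.~Fiorini, S.~Pokutta, and O.~Svensson.
No small linear program approximates vertex cover within a factor $2-\eps$.
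\emph{Math.\ Oper.\ Res.}, 44(1):147--172, 2019. arXiv:1503.00753.

\bibitem{BPR}
G.~Braun, S.~Pokutta, and A.~Roy.
Strong reductions for extended formulations.
arXiv:1512.04932, 2015.

\bibitem{BPZ}
G.~Braun, S.~Pokutta, and D.~Zink.
Inapproximability of combinatorial problems via small LPs and SDPs.
In \emph{Proc.\ STOC 2015}, pages 107--116.

\bibitem{CLRS}
S.~O. Chan, J.~R. Lee, P.~Raghavendra, and D.~Steurer.
Approximate constraint satisfaction requires large LP relaxations.
In \emph{Proc.\ FOCS 2013}, pages 350--359.

\bibitem{CMM07}
M.~Charikar, K.~Makarychev, and Y.~Makarychev.
Local global tradeoffs in metric embeddings.
In \emph{Proc.\ FOCS 2007}.

\bibitem{CMM}
M.~Charikar, K.~Makarychev, and Y.~Makarychev.
Integrality gaps for Sherali-Adams relaxations.
In \emph{Proc.\ STOC 2009}, pages 283--292.

\bibitem{Erd}
P.~Erd\H{o}s.
Graph theory and probability.
\emph{Canad.\ J.\ Math.}, 11:34--38, 1959.

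\bibitem{EH}
P.~Erd\H{o}s and A.~Hajnal.
On chromatic number of graphs and set-systems.
\emph{Acta Math.\ Acad.\ Sci.\ Hungar.}, 17:61--99, 1966.

\bibitem{FGLSS}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques.
\emph{J.\ ACM}, 43:268--292, 1996.

\bibitem{FK}
W.~Fernandez de la Vega and C.~Kenyon-Mathieu.
Linear programming relaxations of Maxcut.
In \emph{Proc.\ SODA 2007}, pages 53--61.

\bibitem{GLMWZ}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
In \emph{Proc.\ STOC 2015}.

\bibitem{GPW}
M.~G\"o\"os, T.~Pitassi, and T.~Watson.
Query-to-communication lifting for BPP.
In \emph{Proc.\ FOCS 2017}. arXiv:1703.07666.

\bibitem{KL}
P.~K. Kothari and A.~D. Lin.
Exponential lower bounds on semidefinite programming relaxations for CSPs.
arXiv:2612.02300, 2026.

\bibitem{KMR}
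P.~K. Kothari, R.~Meka, and P.~Raghavendra.
Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs.
In \emph{Proc.\ STOC 2017}. arXiv:1610.02704.

\bibitem{LRS}
J.~R. Lee, P.~Raghavendra, and D.~Steurer.
Lower bounds on the size of semidefinite programming relaxations.
In \emph{Proc.\ STOC 2015}. arXiv:1411.6317.

\bibitem{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz.
Noise stability of functions with low influences: invariance and optimality.
In \emph{Proc.\ FOCS 2005}, pages 21--30.

\bibitem{OAI}
OpenAI.
The factor-two hardness threshold for vertex cover.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{PP}
N.~Pelleriti and S.~Pokutta.
Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.
arXiv:2612.35578, 2026.

\bibitem{RM}
R.~Raz and P.~McKenzie.
Separation of the monotone NC hierarchy.
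\emph{Combinatorica}, 19(3):403--435, 1999.

\bibitem{Yan}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J.\ Comput.\ System Sci.}, 43(3):441--466, 1991.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:girth}}\label{app:girth}

\begin{proof}
Put $\lambda=(2q/\eps)^q$, $\Delta=\lceil8\lambda\rceil$ and $\theta=1/(2\ln\lambda)$. On $2m$ vertices, make each $q$-set a hyperedge independently with probability $p=\lambda/(2m)^{q-1}$.

For large $m$, a set of at least $\eps m$ vertices has at least $(\eps m/q)^q$ subsets of size $q$. It is therefore independent with probability at most $\exp(-p(\eps m/q)^q)=\exp(-2m)$. There are at most $4^m$ such sets, so with probability $1-o(1)$ none is independent.

The expected number of cycles of length $\ell$ is at most $(2m)^\ell\bigl((2m)^{q-2}p\bigr)^\ell=\lambda^\ell$. Summing over $\ell\le\theta\ln m$ gives at most $2\sqrt m$. Each vertex has expected degree at most $\lambda$, so the expected number of vertices of degree above $\Delta$ is at most $2m/8$. For large $m$ these two expectations add up to at most $m/2$. By Markov's inequality, with probability at least $1/2$ there are at most $m$ short cycles and high-degree vertices in total.

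Fix an outcome with both properties. Delete the high-degree vertices and one vertex from each short cycle, and then delete further vertices until exactly $m$ remain. The hypergraph induced on these is as required.
\end{proof}

\end{document}
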